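# Optimal Convergence Rate of the Distributed ADMM with a Time-Varying Penalty

Claude

*Autonomous unpublished manuscript*

***Abstract*— A network of $N$ agents minimizes $\sum_n f_n$ by the Alternating Direction Method of Multipliers (ADMM). The functions are convex and twice differentiable at the minimizer, and the sum of their Hessians is positive definite there. With a constant penalty, the convergence is known to be linear, at a rate given by a spectral radius. We let the scalar penalty depend on the iteration and determine the best asymptotic rate. It is an explicit number $\alpha_\star$ that depends only on the network and on the kernels of the Hessians. For every bounded set of initial values, some penalty sequence achieves $\alpha_\star$. For quadratic functions, every sequence gives a primal-dual rate of at least $\alpha_\star$ from almost every initial value. If all the Hessians are positive definite, or if the network is centralized, then $\alpha_\star=0$, so the penalties alone make the ADMM converge R-superlinearly. The sequences depend on the problem, and we give no general bound on the length of the cycles from which they are built. We give short explicit cycles when the curvatures are equal.**

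***Index Terms*— Distributed optimization, ADMM, penalty selection, superlinear convergence.**

## I. Introduction

In many estimation and learning tasks, $N$ agents hold convex costs $f_1,\dots,f_N$ and must agree, through local exchanges, on a solution of

$$\inf_{x\in\mathbb R^K}\ \sum_{n=1}^N f_n(x). \tag{1}$$

The ADMM is a standard method for this task [3], [4]. Its speed depends heavily on a penalty $\rho>0$.

Iutzeler, Bianchi, Ciblat and Hachem [1] assumed that the $f_n$ are twice differentiable at the minimizer and that the sum of their Hessians is positive definite. They proved linear convergence at a rate $\alpha(\rho)$, whose tightness is studied in [2]. For equal curvatures, they found that the best penalty gives the rate $1/2$ on a centralized network and about $1-\pi/N$ on a ring. They gave no formula for the best rate with general Hessians and networks.

We keep their assumptions and their iteration, but allow the penalty to change with time. It remains a single scalar, common to all agents. The tuning problem then has an exact solution for all Hessians and all networks. The only obstruction to fast convergence is an eigenvector of the network that lies in the kernel of the Hessian of $x\mapsto\sum_nf_n(x(n))$. The slowest such vector determines the optimal rate $\alpha_\star$. If there is none, the convergence can be made R-superlinear. In particular, the two rates quoted above both drop to $0$.

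Spectral rates similar to that of [1] are known for the relaxed and asynchronous ADMM [5] and for partly smooth functions [6]. Global bounds under strong convexity appear in [7], [8], and optimal parameters for special quadratic problems in [9], [10]. These rates concern a fixed penalty. The convergence guarantees of [11], [12] allow varying penalties but require them to settle down. Superlinear rates are known when the coupled augmented Lagrangian is minimized jointly [13], or when quasi-Newton steps are added to the splitting [14]. Both change the iteration.

The closest precedents are the parameter cycles of alternating direction implicit methods [15], [16] and finite-time consensus with varying step-sizes [17]. Such cycles cancel one eigenvector at a time, which requires commuting matrices. Here the Hessians need not commute with the network matrix, and they may be singular. To our knowledge, neither the optimal rate nor the possibility of superlinear convergence was known in this setting.

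Our proof studies an element of minimal rank in a matrix semigroup, a classical device [18]. Ranks are lowered by a palindromic doubling, a pattern also used for gradient step-sizes in [19]. The construction of positive penalties from orthogonal polynomials follows the theory of chain sequences [20].

Section II presents the algorithm, Section III states the result, Section IV proves it, and Section V gives examples.

## II. Algorithm and Assumptions

### A. Assumptions on the functions

**Assumption 1.** *Each $f_n:\mathbb R^K\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.*

**Assumption 2.** *Problem (1) has a minimizer $x_\star$ at which every $f_n$ is twice differentiable, and $\sum_n\nabla^2f_n(x_\star)>0$.*

The minimizer is then unique. We use twice differentiability in the following form: uniformly over $g\in\partial f_n(x)$,

$$g=\nabla f_n(x_\star)+\nabla^2f_n(x_\star)(x-x_\star)+o(\|x-x_\star\|).$$

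### B. Reformulation of the problem

For $x=(x(1),\dots,x(N))\in\mathbb R^{NK}$, put $f(x)=\sum_nf_n(x(n))$, and let $\boldsymbol x_\star=(x_\star,\dots,x_\star)$. The agents communicate within subsets $A_1,\dots,A_L$ of $\{1,\dots,N\}$, each with at least two elements. Let $Mx=\big((x(n))_{n\in A_\ell}\big)_{\ell\le L}$, and let $P$ be the orthogonal projection that averages within each of these $L$ blocks.

**Assumption 3.** *The subsets cover all agents, and the graph that joins two subsets when they intersect is connected.*

The matrix $D=M^*M$ is then diagonal and positive definite, and $PMx=Mx$ if and only if all the $x(n)$ are equal. Thus (1) amounts to minimizing $f(x)$ subject to $Mx=z$ and $z\in\operatorname{span}(P)$, where $\operatorname{span}$ denotes the column space.

### C. The distributed ADMM with varying penalties

Given positive numbers $\rho_0,\rho_1,\dots$, the iteration is

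$$\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\ f(x)+\langle\lambda_k,Mx\rangle+\tfrac{\rho_k}2\|Mx-z_k\|^2,\\
z_{k+1}&=PMx_{k+1},\\
\lambda_{k+1}&=\lambda_k+\rho_k(Mx_{k+1}-z_{k+1}).
\end{aligned}\tag{2}$$

The first line is one proximal step per agent, and the second is one average per subset.

An *initial value* is a pair $(x_0,\lambda_0)$ with $P\lambda_0=0$, and we set $z_0=PMx_0$. The usual ADMM takes this form after at most two iterations from any starting point. "Almost every" refers to Lebesgue measure on these pairs. We study the primal-dual error

$$e_k=\|x_k-\boldsymbol x_\star\|+\|M^*\lambda_k+\nabla f(\boldsymbol x_\star)\|.$$

We write $\boldsymbol r(\cdot)$ for the spectral radius and set $\log0=-\infty$. The result for constant penalties is the following.

**Theorem 1 ([1]).** *Let Assumptions 1–3 hold and let $\rho_k\equiv\rho$. Put $Q=\rho M(\nabla^2f(\boldsymbol x_\star)+\rho D)^{-1}M^*$, and let $\Pi$ be the orthogonal projection on $\operatorname{span}(P+Q)$. Then $\alpha(\rho)=\boldsymbol r((\Pi-P-Q)(I-2P))<1$, and for every initial value,*
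$$\limsup_k\tfrac1k\log\|x_k-\boldsymbol x_\star\|\le\log\alpha(\rho).$$

## III. Main Result

Define

$$H=D^{-1/2}\nabla^2f(\boldsymbol x_\star)D^{-1/2},\qquad W=D^{-1/2}M^*PMD^{-1/2}.$$

Since $0\le W\le I$, we may set $C=W^{1/2}$ and $S=(I-W)^{1/2}$. The kernel of $S$ is the image of the consensus vectors under $D^{1/2}$. Hence

$$H\ge0,\quad\text{and } H\text{ is positive definite on }\ker S. \tag{3}$$

On $F=\operatorname{span}(C)\times\operatorname{span}(S)$, define

$$R(t,Y)=\begin{bmatrix}CYC& t^{-1}CYS\\-tSYC&I-SYS\end{bmatrix},\qquad R_\rho=R(\rho,Y_\rho),\qquad Y_\rho=\rho(H+\rho I)^{-1}. \tag{4}$$

A *word* is a finite sequence $w=(\rho_0,\dots,\rho_{m-1})$ of positive numbers. We put

$$R_w=R_{\rho_{m-1}}\cdots R_{\rho_0},\qquad\alpha(w)=\boldsymbol r(R_w)^{1/m}.$$

The matrix $R_\rho$ is the recursion matrix of [1] in other coordinates, with the directions that do not influence $x_k$ removed. Words of length one therefore give the rates of Theorem 1.

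Finally, define

$$\alpha_\star=\max\big\{c\ge0:\ \exists\,x\ne0,\ \ \nabla^2f(\boldsymbol x_\star)x=0,\ \ M^*PMx=c^2M^*Mx\big\}, \tag{5}$$

with $\alpha_\star=0$ if the set is empty. Equivalently, $\alpha_\star$ is the largest eigenvalue of $C$ that has an eigenvector in $\ker H$. By (3), $\alpha_\star<1$.

**Theorem 2.** *Under Assumptions 1–3, the following statements hold.*

*i) Let $\alpha(w)<1$, and let the penalties repeat $w$ periodically. If $e_0$ is small enough, then*
$$\limsup_k\tfrac1k\log e_k\le\log\alpha(w).$$
*If the $f_n$ are quadratic, this holds for every initial value, with equality for almost every one.*

*ii) We have $\inf_w\alpha(w)=\alpha_\star$. If $\alpha_\star=0$, the infimum is already zero over the words of some fixed length.*

*iii) For every bounded set of initial values, there is a penalty sequence such that, throughout this set,*
$$\limsup_k\tfrac1k\log e_k\le\log\alpha_\star.$$

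*iv) If the $f_n$ are quadratic, then for every penalty sequence and almost every initial value,*
$$\liminf_k\tfrac1k\log e_k\ge\log\alpha_\star.$$
*If the penalties are also bounded above, then $\limsup_k\frac1k\log\|x_k-\boldsymbol x_\star\|\ge\log\alpha_\star$ for these initial values.*

If every $\nabla^2f_n(x_\star)$ is positive definite, then $\alpha_\star=0$ on every network, and iii) gives $\|x_k-\boldsymbol x_\star\|^{1/k}\to0$.

The set in (5) is empty exactly when $(W,H)$ passes the Hautus observability test [21]. On an unobserved eigenvector, the constant-penalty ADMM acts as the Douglas–Rachford method for two subspaces, whose rate is a cosine [22]. Theorem 2 says that varying the penalty cannot improve this rate, and that it removes every other obstruction.

The result is asymptotic and assumes exact arithmetic. Like the optimal constant penalty, the words in ii) depend on the network and the Hessians. They may be long, contain extreme values, and amplify the error within a period. The sequence in iii) also depends on the functions and on the bounded set.

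## IV. Proof of Theorem 2

### A. The recursion

Put $\xi_k=D^{1/2}(x_k-\boldsymbol x_\star)$ and $a_k=C\xi_k$. Define $b_k\in\operatorname{span}(S)$ by

$$Sb_k=-D^{-1/2}\big(M^*\lambda_k+\nabla f(\boldsymbol x_\star)\big).$$

This is possible because $P\lambda_k=0$ and $\sum_n\nabla f_n(x_\star)=0$ make the right-hand side orthogonal to $\ker S$. Let $v_k=(a_k,b_k)$. The map from the initial value to $v_0$ is affine and onto $F$.

The operator $h(\xi)=D^{-1/2}\big(\partial f(\boldsymbol x_\star+D^{-1/2}\xi)-\nabla f(\boldsymbol x_\star)\big)$ is maximal monotone, and $h(0)=\{0\}$. One iteration of (2) with penalty $\rho$ maps $v=(a,b)$ to $\Phi_\rho(v)=(a',b')$, where

$$\rho Ca+Sb\in h(\xi')+\rho\xi',\qquad a'=C\xi',\qquad b'=b-\rho S\xi'. \tag{6}$$

By monotonicity, $\xi'$ is a Lipschitz function of $v$ that vanishes at $v=0$. Hence

$$\|v_k\|\le\kappa e_k,\qquad e_{k+1}\le\kappa(\rho_k)\|v_k\|, \tag{7}$$

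where $\kappa$ does not depend on the penalties. Since $h(\xi)=H\xi+o(\|\xi\|)$,

$$\Phi_\rho(v)=R_\rho v+o(\|v\|). \tag{8}$$

For quadratic functions there is no remainder, and

$$\xi'=(H+\rho I)^{-1}(\rho Ca+Sb). \tag{9}$$

When $a=C\xi$, equations (6) and (9) give

$$Sb'-H\xi'=\rho C^2(\xi'-\xi). \tag{10}$$

Subsections B–D concern only this linear recursion.

### B. The lower bound

Suppose that $c=\alpha_\star>0$, and put $s=\sqrt{1-c^2}$. Take $\eta\ne0$ with $H\eta=0$ and $C\eta=c\eta$. The plane $\mathbb R\eta\times\mathbb R\eta$ and its orthogonal complement in $F$ are invariant under every $R_\rho$. On this plane, $R_\rho$ acts as

$$U_\rho(c)=\begin{bmatrix}c^2&cs/\rho\\-\rho cs&c^2\end{bmatrix},\qquad\det U_\rho(c)=c^2. \tag{11}$$

A product $B_k$ of $k$ such matrices thus satisfies $\|B_k\|\ge\boldsymbol r(B_k)\ge c^k$. This gives $\alpha(w)\ge\alpha_\star$ for all $w$.

Now fix a penalty sequence. The points $u$ of the unit disc with $\|B_ku\|<c^k/k^2$ lie in a strip of width $2/k^2$. By the Borel–Cantelli lemma and homogeneity, almost every $u$ satisfies $\|B_ku\|\ge c^k/k^3$ for all large $k$. With (7), this proves the first part of iv). If the penalties are bounded above, (10) gives $e_{k+1}=O(\|\xi_{k+1}\|+\|\xi_k\|)$, which proves the second part.

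### C. Two limiting products

Let $\mathcal S_m$ be the closure of $\{R_w: w\text{ has length }m\}$ in the space of linear maps of $F$. The set $\mathcal S=\bigcup_{m\ge1}\mathcal S_m$ is closed under multiplication.

In general, $R_\rho$ is unbounded both as $\rho\to0$ and as $\rho\to\infty$. We first construct words in which the divergent terms cancel.

**Lemma 1.** *Let $\mathcal W\subset(0,1)$ be finite. There are $m\ge2$ and $t_0,\dots,t_{m-1}>0$ such that the polynomials defined by $q_0=0$, $q_1=1$ and*

$$t_kq_{k+1}(\omega)=\omega\big[(t_k+t_{k-1})q_k(\omega)-t_{k-1}q_{k-1}(\omega)\big],\qquad1\le k<m, \tag{12}$$

*satisfy $q_m=0$ on $\mathcal W\cup\{0\}$.*

*Proof.* We may assume that $\mathcal W$ is nonempty. Put $m=2|\mathcal W|+1$. Let $p_1,\dots,p_{m-1}$ be the monic orthogonal polynomials, of degrees $0,\dots,m-2$, for the uniform measure on $\{\pm\sqrt\omega:\omega\in\mathcal W\}$. Let $p_m(c)=\prod_{\omega\in\mathcal W}(c^2-\omega)$.

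By the standard theory [20] and the symmetry of the measure, $p_1=1$, $p_2=c$, and

$$p_{k+1}=cp_k-\gamma_kp_{k-1},\qquad\gamma_k>0,\quad2\le k<m.$$

All the zeros lie in $(-1,1)$, so $p_k(1)>0$.

Set $\varphi_1=1$, $\varphi_2=1-\delta$ and $\varphi_{k+1}=\varphi_k-\gamma_k\varphi_{k-1}$. For $\delta=0$, we have $\varphi_k=p_k(1)$. For small $\delta>0$, the numbers $\varphi_1,\dots,\varphi_m$ are therefore positive and strictly decreasing. Starting from $t_0=1$, define $t_k>0$ by

$$\frac{t_k}{t_k+t_{k-1}}=\frac{\varphi_{k+1}}{\varphi_k}.$$

For $k\ge2$, this gives $t_{k-1}/(t_k+t_{k-1})=\gamma_k\varphi_{k-1}/\varphi_k$. Induction in (12) yields $q_k(c^2)=c^{k-1}p_k(c)/\varphi_k$, and the claim follows. ∎

Let $\Pi_0$ be the orthogonal projection on $\ker H$, and put $W_0=\Pi_0W\Pi_0$. By (3), the eigenvalues of $W_0$ lie in $[0,1)$. Fix a word $t=(t_0,\dots,t_{m-1})$ given by Lemma 1 for the eigenvalues of $W$ and $W_0$ that lie in $(0,1)$.

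**Lemma 2.** *As $\varepsilon\to0$, the products associated with the words $(\varepsilon t_k)_k$ and $(1/(\varepsilon t_k))_k$ converge to elements $Z_0$ and $Z_\infty$ of $\mathcal S$, respectively. Moreover:*

*a) $Z_0(a,0)=(C\xi,0)$, where $\xi\in\ker H$ is the limit of the last iterate (9) produced from $(a,0)$ by $(\varepsilon t_k)_k$.*

*b) $Z_\infty(0,b)=(0,Bb)$, where $B$ vanishes on $\ker C$ and takes its values in $\operatorname{span}(C)$.*

*Proof.* With $\Sigma_\varepsilon=\operatorname{diag}(I,\varepsilon I)$, we have $R_{\varepsilon t_k}=\Sigma_\varepsilon R(t_k,Y_{\varepsilon t_k})\Sigma_\varepsilon^{-1}$. The first product therefore equals

$$\begin{bmatrix}A_{11}(\varepsilon)&A_{12}(\varepsilon)/\varepsilon\\\varepsilon A_{21}(\varepsilon)&A_{22}(\varepsilon)\end{bmatrix},$$

where $A(\varepsilon)$ is the product of the $R(t_k,Y_{\varepsilon t_k})$. Each $Y_{\varepsilon t_k}$ is analytic at $\varepsilon=0$, with value $\Pi_0$. The limit thus exists provided that $A_{12}(0)=0$.

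The factors of $A(0)$ perform the steps

$$t_k\xi_{k+1}=\Pi_0(t_kCa_k+Sb_k),\qquad a_{k+1}=C\xi_{k+1},\qquad b_{k+1}=b_k-t_kS\xi_{k+1}.$$

Start from $a_0=0$ and put $\xi_0=0$. All the $\xi_k$ lie in $\ker H$. Subtracting consecutive equations gives

$$t_k\xi_{k+1}=W_0\big[(t_k+t_{k-1})\xi_k-t_{k-1}\xi_{k-1}\big].$$

Hence $\xi_m=q_m(W_0)\xi_1=0$, so $A_{12}(0)=0$. Starting the same steps from $(a,0)$ gives a).

Similarly, the second product equals

$$\begin{bmatrix}B_{11}(\varepsilon)&\varepsilon B_{12}(\varepsilon)\\B_{21}(\varepsilon)/\varepsilon&B_{22}(\varepsilon)\end{bmatrix},$$

where the $B_{ij}$ are analytic at $0$ and the $B_{ij}(0)$ are the blocks of the product of the $R(1/t_k,I)$. The latter product splits along the eigenspaces of $C$.

For an eigenvalue $c\in(0,1)$, its factors are the matrices $U_{1/t_k}(c)$ of (11). The preceding computation, with $I$ in place of $\Pi_0$, shows that the product of the $U_{t_k}(c)$ has zero $(1,2)$ entry. Conjugation by $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ maps $U_{t_k}(c)$ to $U_{1/t_k}(c)$. Hence the product of the $U_{1/t_k}(c)$ has zero $(2,1)$ entry.

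For $c=1$, only the first coordinate is present. For $c=0$, only the second is present, and each factor is zero. Thus $B_{21}(0)=0$, the limit exists, and b) holds with $B=B_{22}(0)$. ∎

### D. Analysis of the products of minimal rank

Let $\Omega_\rho$ be the symmetric bilinear form on $F$ defined, for $v=(a,b)$, by

$$\Omega_\rho(v,v)=\big\langle\rho Ca+Sb,\,(H+\rho I)^{-1}(\rho Ca+Sb)\big\rangle-\rho\|a\|^2. \tag{13}$$

The next lemma replaces commutativity.

**Lemma 3.** *Let $G\in\mathcal S$ and $\rho>0$. If the restriction of $\Omega_\rho$ to $\operatorname{span}(G)$ has rank $r'$, then $\mathcal S$ contains an element of rank at most $r'$.*

*Proof.* We lift the recursion to $E=\mathbb R^{NK}\times\operatorname{span}(S)$. Let $\pi(\xi,b)=(C\xi,b)$, which maps $E$ onto $F$. Let $\hat R_\rho(\xi,b)=(\xi',b')$ be given by (9) and (6) with $a=C\xi$. Then $\pi\hat R_\rho=R_\rho\pi$.

For $u=(\xi,b)$ and $\tilde u=(\eta,d)$ in $E$, put

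$$\Omega(u,\tilde u)=\langle\xi,Sd\rangle+\langle Sb,\eta\rangle-\langle\xi,H\eta\rangle.$$

This symmetric form is nondegenerate. Indeed, $\Omega(u,\cdot)=0$ gives $S\xi=0$ and $Sb=H\xi$. Then $\langle\xi,H\xi\rangle=0$, so $\xi=0$ by (3), and hence $b=0$.

By (10) and (9),

$$\Omega(\hat R_\rho u,\tilde u)=\langle\xi',Sd+\rho C^2\eta\rangle-\rho\langle C\xi,C\eta\rangle=\Omega_\rho(\pi u,\pi\tilde u).$$

All the $\hat R_\rho$ are therefore self-adjoint for the same form $\Omega$.

Given a word $w$, let $w'$ consist of $w$, then $\rho$, then $w$ reversed. Self-adjointness gives

$$\Omega(\hat R_{w'}u,\tilde u)=\Omega_\rho(R_w\pi u,R_w\pi\tilde u).$$

Let $R_w\to G$ along words of fixed length. Since $\Omega$ is nondegenerate, $\hat R_{w'}$ converges to a map of rank $r'$. Since $R_{w'}\pi=\pi\hat R_{w'}$ and $\pi$ is onto, $R_{w'}$ converges to an element of $\mathcal S$ of rank at most $r'$. ∎

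Let $r$ be the smallest rank in $\mathcal S$. Call a subspace *minimal* if it is the range of an element of $\mathcal S$ of rank $r$. If $V$ is minimal, every $G\in\mathcal S$ is injective on $V$, and $GV$ is again minimal.

**Lemma 4.** *Every minimal subspace is a product $V=V^a\times V^b$.*

*Proof.* Let $V^a$ and $V^b$ be the two coordinate projections of $V$. By Lemma 3, $\Omega_\rho$ is nondegenerate on $V$ for all $\rho>0$. Its signature $(r_+,r_-)$ on $V$ is thus independent of $\rho$, and $r_++r_-=r$.

Choose a subspace of $V$ that projects bijectively onto $V^b$. Since

$$\Omega_\rho(v,v)\ge\frac{\|\rho Ca+Sb\|^2}{\|H\|+\rho}-\rho\|a\|^2$$

and $S$ is injective on $\operatorname{span}(S)$, the form is positive definite on this subspace for small $\rho$. Hence $r_+\ge\dim V^b$.

As $\rho\to\infty$, expanding the inverse in (13) gives

$$\begin{aligned}
\Omega_\rho(v,v)&=-\rho\|Sa\|^2+2\langle Sa,Cb\rangle-\langle Ca,HCa\rangle+O(\|v\|^2/\rho)\\
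&\le-\tfrac\rho2\|Sa\|^2-\langle Ca,HCa\rangle+O(\|v\|^2/\rho).
\end{aligned}$$

By (3), $\|Sa\|^2+\langle Ca,HCa\rangle$ is positive definite in $a$. For large $\rho$, the form is therefore negative definite on a subspace of $V$ that projects bijectively onto $V^a$. Hence $r_-\ge\dim V^a$.

We obtain $\dim V\ge\dim V^a+\dim V^b$. Since $V\subset V^a\times V^b$, equality holds. ∎

**Lemma 5.** *Let $V$ be minimal. Then:*

*a) $V^a$ is invariant under $W$.*

*b) If $V^b\subset\operatorname{span}(C)$, then $V^b\subset V^a$.*

*c) For all $G\in\mathcal S$, $\dim(GV)^a=\dim V^a$ and $\dim(GV)^b=\dim V^b$.*

*Proof.* Let $J=\operatorname{diag}(I,-I)$. A subspace is a product if and only if its orthogonal projection commutes with $J$. Limits of product subspaces are thus products, and the dimensions of the two factors are locally constant.

Put $U=R(1,I)$. On the part of $F$ associated with an eigenvalue $\cos\theta\in(0,1)$ of $C$, the map $U$ is $\cos\theta$ times a rotation of angle $\theta$. It is the identity on $\ker S\times\{0\}$ and zero on $\{0\}\times\ker C$. In particular, $JUJ=U^*$.

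By Lemma 2b), $Z_\infty$ vanishes on $\ker U=\{0\}\times\ker C$. Since $Z_\infty$ is injective on $V$, so is $U$. Let $V'$ be the orthogonal projection of $V$ on $F'=(\ker U)^\perp$. It is a product with first factor $V^a$, and its second factor has dimension $\dim V^b$.

Both $V$ and $R_\rho V$ are products, so both are invariant under $\Sigma_\rho$. Therefore

$$R_\rho V=\Sigma_\rho^{-1}R_\rho\Sigma_\rho V=R(1,Y_\rho)V\longrightarrow UV\qquad(\rho\to\infty). \tag{14}$$

It follows that $UV$ is a product, and $UV=JUV=U^*JV=U^*V$. Equivalently, $UV'=U^*V'$. Thus $V'$ is invariant under the map $O=(U^*)^{-1}U$ of $F'$.

The map $O$ is diagonalizable over $\mathbb C$, with eigenvalues $e^{\pm2i\theta}$ for $\theta\in[0,\pi/2)$. Each of them determines the corresponding eigenvalue $\cos\theta\,e^{\pm i\theta}$ of $U$. By interpolation, $U$ and $U^*$ are real polynomials in $O$ on $F'$. Hence $UV=V'$, and $V'$ is invariant under

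$$\tfrac12(U+U^*)=\begin{bmatrix}W&0\\0&W\end{bmatrix}\quad\text{and}\quad\tfrac12(U-U^*)=\begin{bmatrix}0&CS\\-CS&0\end{bmatrix}.$$

The first invariance gives a).

Under the hypothesis of b), we have $V'=V$. Then $V^b$ is a $W$-invariant subspace of $\operatorname{span}(C)\cap\operatorname{span}(S)$, on which $CS$ is invertible. Hence $V^b=CSV^b\subset V^a$.

Finally, $\rho\mapsto R_\rho V$ is a continuous family of product subspaces, and it tends to $V'$ by (14). This proves c) for $G=R_\rho$. Induction gives c) for $G=R_w$. The general case follows by taking limits, because $G$ is injective on $V$. ∎

We can now identify what a product of minimal rank leaves behind.

**Proposition 1.** *There is $G_\star\in\mathcal S$ such that $\|R_1^jG_\star\|\le\alpha_\star^j\|G_\star\|$ for all $j\ge1$. If $\alpha_\star=0$, then $G_\star=0$.*

*Proof.* Take $G\in\mathcal S$ of rank $r$, with range $V_0$. Put

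$$V_1=Z_\infty V_0,\qquad V_2=Z_0V_1,\qquad G_\star=Z_0Z_\infty G.$$

Call a minimal subspace $V$ *regular* if $V^b\subset\operatorname{span}(C)$.

▷ *The subspace $V_1$ is regular.* By Lemma 2b), $Z_\infty$ maps $\{0\}\times V_0^b$ injectively into $\{0\}\times(V_1^b\cap\operatorname{span}(C))$. By Lemma 5c), $\dim V_1^b=\dim V_0^b$, which proves the claim.

▷ *If $V$ is regular, so is $R_\rho V$, and the iterate (9) lies in $\operatorname{span}(C)$ for every $v\in V$.* Let $b\in V^b$. By Lemma 5a) and b), the vector $a=-\rho^{-1}C^{-1}Sb$ belongs to $V^a$, where $C$ is inverted on its range. For this pair, $\xi'=0$ and $R_\rho(a,b)=(0,b)$. Hence $V^b\subset(R_\rho V)^b$, and equality holds by Lemma 5c).

For an arbitrary $(a,b)\in V$, it follows that $\rho S\xi'=b-b'\in V^b\subset\operatorname{span}(C)$. Since $S$ is the identity on $\ker C$, the vector $\xi'$ has no component in $\ker C$.

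▷ *We have $V_2^a\subset\ker H$.* By the previous step, $V_2$ is a limit of regular subspaces, so it is regular. By Lemmas 2a) and 5c), $Z_0$ maps $V_1^a\times\{0\}$ onto $V_2^a\times\{0\}$. For $a\in V_1^a$, the vector $\xi$ of Lemma 2a) lies in $\ker H$, and also in $\operatorname{span}(C)$ by the previous step. Hence

$$V_2^a\subset C\big(\ker H\cap\operatorname{span}(C)\big).$$

Now $C$ is injective on $\operatorname{span}(C)$, and $CV_2^a=V_2^a$ by Lemma 5a). The claim follows.

▷ *Conclusion.* The space $X=V_2^a$ is spanned by eigenvectors of $C$ that lie in $\ker H$. Their eigenvalues belong to $(0,\alpha_\star]$. By Lemma 5b),

$$\operatorname{span}(G_\star)=V_2\subset X\times X.$$

By (11), $R_1$ preserves $X\times X$ and has norm at most $\alpha_\star$ there. If $\alpha_\star=0$, then $X=\{0\}$. ∎

Let $G_\star\in\mathcal S_\ell$, and fix $\beta>\alpha_\star$. Choose $j$ such that $\|R_1^jG_\star\|<\beta^{j+\ell}$. Approximate $G_\star$ by a product of length $\ell$, and append $j$ penalties equal to $1$. This gives a word $w$ of length $|w|=j+\ell$ such that

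$$\|R_w\|<\beta^{|w|}. \tag{15}$$

If $\alpha_\star=0$, we can take $j=0$ for every $\beta$. Together with Subsection B, this proves ii).

### E. General case

▷ *Proof of i).* Let $w$ have length $m$. By (8), one period acts as $v\mapsto R_wv+o(\|v\|)$. Given $\beta\in(\alpha(w),1)$, choose a norm in which $R_w$ has norm less than $\beta^m$. On a small ball, each period multiplies this norm by at most $\beta^m$. A trajectory that starts in one such ball tends to zero, so it eventually enters the ball associated with any other $\beta$. With (7), this gives the upper bound.

In the quadratic case, $v_{jm}=R_w^jv_0$ for all $v_0$. Equality holds whenever $v_0$ has a nonzero component in a generalized eigenspace of maximal modulus, which is true almost everywhere.

▷ *Reaching a neighborhood of the solution.* Let $v'=\Phi_1(v)$. By (6) and monotonicity,

$$\langle v',v-v'\rangle=\langle\xi',Ca+Sb-\xi'\rangle\ge0.$$

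Thus $\|v'\|^2\le\|v\|^2-\|v-v'\|^2$. Every trajectory of $\Phi_1$ is bounded, and its cluster points are fixed points.

At a fixed point, (6) gives $S\xi'=0$, $a=\xi'$ and $Sb\in h(\xi')$. All agents then hold a common value, and the corresponding subgradients sum to zero because $Sb\perp\ker S$. This value must be $x_\star$, so $v=0$.

The continuous functions $v\mapsto\|\Phi_1^k(v)\|$ therefore decrease to zero. By Dini's theorem, they do so uniformly on bounded sets.

▷ *Proof of iii).* Take $1>\beta_1>\beta_2>\cdots$ with limit $\alpha_\star$. By (15), choose words $w_j$ with $\|R_{w_j}\|<\beta_{j+1}^{|w_j|}$. By (7) and (8), there are $\delta_j,\Gamma_j>0$ with the following property. If $\|v_k\|\le\delta_j$ and $w_j$ is repeated from time $k$ on, then

$$\max(\|v_{k+i}\|,e_{k+i})\le\Gamma_j\beta_{j+1}^i\|v_k\|\qquad(i\ge1). \tag{16}$$

Use the penalty $1$ until $\|v_k\|\le\delta_1$ for all initial values in the given set. At stage $j=1,2,\dots$, repeat $w_j$ at least once, until a time $k_j$ at which, for all these initial values,

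$$\|v_{k_j}\|\le\delta_{j+1}\qquad\text{and}\qquad\Gamma_{j+1}\|v_{k_j}\|\le\beta_j^{k_j}.$$

Such a time exists by (16), since $\beta_{j+1}<\beta_j$. During stage $j+1$, (16) gives $e_k\le\beta_j^k$. Letting $j\to\infty$ proves iii) and completes the proof of Theorem 2. ∎

## V. Examples

### A. The centralized network

Let $L=1$ and $A_1=\{1,\dots,N\}$. Then $W=P$ has only the eigenvalues $0$ and $1$, and (3) excludes the second from (5).

**Corollary 1.** *Under Assumptions 1 and 2, the centralized network has $\alpha_\star=0$, even if some Hessians are singular.*

Suppose first that $H=\sigma^2I$. Then $R_\rho$ multiplies $a$ by $\rho/(\sigma^2+\rho)$ and $b$ by $\sigma^2/(\sigma^2+\rho)$. The word $w=(\varepsilon\sigma^2,\sigma^2/\varepsilon)$ gives

$$\alpha(w)=\frac{\sqrt\varepsilon}{1+\varepsilon}.$$

The optimal constant penalty of [1] corresponds to $\varepsilon=1$, which is the slowest member of this family.

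For a noncommuting example, take $N=2$, $K=1$ and $H=\operatorname{diag}(\sigma^2,0)$. With $y=\rho/(\sigma^2+\rho)$,

$$R_\rho=\frac12\begin{bmatrix}1+y&(y-1)/\rho\\\rho(1-y)&1-y\end{bmatrix}\ \longrightarrow\ Z=\begin{bmatrix}1&0\\\sigma^2/2&0\end{bmatrix}\qquad(\rho\to\infty).$$

We have $ZR_\rho Z=0$ when $4\rho^2+2\sigma^2\rho=\sigma^4$. The rate of the word $\big(1/\varepsilon,\ \sigma^2(\sqrt5-1)/4,\ 1/\varepsilon\big)$ thus tends to zero with $\varepsilon$.

### B. Arbitrary networks with equal curvatures

Assume that $\nabla^2f(\boldsymbol x_\star)=\sigma^2D$, that is, $H=\sigma^2I$. When all agents belong to equally many subsets, this is the equal-curvature setting of [1]. Let $c_1,\dots,c_d$ be the distinct eigenvalues of $C$ in $[0,1)$, and put

$$\rho^{(j)}=\sigma^2\,\frac{c_j+\sqrt{4-3c_j^2}}{2c_j(1-c_j^2)}\quad\text{if }c_j>0,\qquad\rho^{(j)}=\varepsilon^{-1/2}\quad\text{if }c_j=0.$$

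**Proposition 2.** *Let Assumption 3 hold and let $H=\sigma^2I$. The word $w=(\varepsilon,\rho^{(1)},\varepsilon,\dots,\rho^{(d)},\varepsilon)$, of length $2d+1$, satisfies $\|R_w\|=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* We have $R_\varepsilon=Z+O(\varepsilon)$, where $Z(a,b)=(CSb/\sigma^2,b)$. At most one factor of $R_w$ is unbounded, and its norm is $O(\varepsilon^{-1/2})$. Replacing every $R_\varepsilon$ by $Z$ therefore changes $R_w$ by $O(\sqrt\varepsilon)$.

By (6) and (9), $ZR_\rho Z(a,b)=Z(0,g_\rho(C)b)$, where

$$g_\rho(c)=1-\frac{\rho(1-c^2)(\sigma^2+\rho c^2)}{\sigma^2(\sigma^2+\rho)}.$$

If $c_j>0$, then $g_{\rho^{(j)}}(c_j)=0$. If $c_j=0$, then $g_{\rho^{(j)}}(0)=O(\sqrt\varepsilon)$, while $0<g_\rho(0)<1$ for the other factors. Hence $\prod_jg_{\rho^{(j)}}(C)=O(\sqrt\varepsilon)$ on $\operatorname{span}(S)$. ∎

### C. The ring network

Let the subsets be the edges of a ring of $N\ge3$ agents. The eigenvalues of $C$ are $\cos(\pi j/N)$ for $0\le j\le\lfloor N/2\rfloor$. For equal curvatures, Proposition 2 gives arbitrarily small local rates with a period of at most $N+1$. The best constant penalty gives $1-\pi/N+o(1/N)$ [1], [2].

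With singular Hessians, the location of the curvature matters.

**Corollary 2.** *Let Assumptions 1 and 2 hold on the ring. If two adjacent agents have positive definite Hessians, then $\alpha_\star=0$. If only one agent has a nonzero Hessian, then $\alpha_\star=\cos(\pi/N)$.*

*Proof.* An eigenvector of $W$ satisfies a three-term recurrence along the ring. If it vanishes at two adjacent agents, it vanishes everywhere, so the set in (5) is empty.

For the second claim, let agent $N$ be the one with a nonzero Hessian. For any nonzero $u\in\mathbb R^K$, the vector $x(n)=\sin(2\pi n/N)\,u$ satisfies the conditions in (5) with $c=\cos(\pi/N)$. This is the largest eigenvalue of $C$ below $1$. ∎

## VI. Conclusion

For convex functions that are twice differentiable at the minimizer, with a positive definite sum of Hessians, we determined the best asymptotic primal-dual rate that scalar penalties can guarantee for the distributed ADMM. It is the largest cosine associated with a network eigenvector in the kernel of the Hessian. It is achieved on bounded sets of initial values and cannot be improved for quadratic functions. When no such eigenvector exists, suitable problem-dependent penalties give R-superlinear convergence. We do not know whether periods polynomial in $NK$ suffice in that case, or how to select good penalties from local observations alone.
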